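# A symmetric proof of hitting set duality for SHAP scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Létoffé, Huang and Marques-Silva showed that two predicates related by hitting set duality have the same Shapley values. In explainable AI, this means that abductive and contrastive explanations yield the same corrected SHAP scores. The usual proofs establish an identity between the marginal contributions of the two games, and then match two sums term by term. This paper dispenses with that identity. One substitution in the definition of the Shapley value gives an expression that is symmetric in the two predicates, and the theorem follows. The paper also clarifies the hypothesis of the theorem, and shows that the only property of the Shapley weights used in the proof is necessary.

## Introduction

A prediction of a machine learning model can be explained by features that suffice to keep it (an abductive explanation), or by features that suffice to change it (a contrastive explanation). Létoffé, Huang and Marques-Silva (2024), cited below as LHM, attach a game to each kind of explanation and prove that the two games have equal Shapley values. Their Theorem 1 extends the equality to all pairs of predicates related by hitting set duality. This paper asks how little is needed to prove that theorem.

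**Contributions.** The main contribution is a proof made of one substitution and an appeal to symmetry. It starts from the definitions and uses no lemma. The theorem already has short classical proofs, and the gain over the shortest of them is modest: one of its three steps is removed. The paper also shows that the duality hypothesis must be read as an equivalence, and it determines the weights for which the theorem holds.

**Related work.** LHM write out the proof for explanations (their Proposition 5), and state the general theorem on the strength of that argument.

In game theory, the result is an instance of the self-duality of the Shapley value. Kurz and Napel (2018) trace the case of simple games to Shapley and Shubik (1954, p. 789), and record the underlying identity between marginal contributions as their equation (3). From that identity one concludes by complementing coalitions or by reversing orderings. One can also change variables in an integral, as in Uribarri and Matakos (2026, Lemma 11). A closely related fact is that Shapley values depend only on the odd part of a set function (Fumagalli et al. 2026, Observation 3.1).

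The ingredients used here are old. The link between hitting sets and complements belongs to the theory of blockers (Edmonds and Fulkerson 1970). Treating winning and blocking on an equal footing is familiar from roll call models (Felsenthal and Machover 1996) and from random-turn Hex (Peres et al. 2007). What this paper adds is the arrangement of the proof around formula (4), which is elementary enough that it may be folklore.

**Organization.** After the preliminaries, one section settles the hypothesis of the theorem. The next section gives the complete proof, which depends only on the preliminaries. The last technical section lists consequences. The propositions are proved in the Appendix.

## Preliminaries

**Predicates.** Let $\mathcal F=\{1,\dots,m\}$, and let $\mathrm P_\beta$ and $\mathrm P_\delta$ be predicates on the subsets of $\mathcal F$. The sets that satisfy them are called *$\beta$-sets* and *$\delta$-sets*. Their indicator functions are $\upsilon_b,\upsilon_d:2^{\mathcal F}\to\{0,1\}$. A predicate is *increasing* if it is preserved under taking supersets.

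**Hitting set duality.** The two predicates are *dual* if, for every $X\subseteq\mathcal F$,

$$
\begin{aligned}
X\text{ is a }\beta\text{-set}&\iff X\text{ intersects every }\delta\text{-set},\\
X\text{ is a }\delta\text{-set}&\iff X\text{ intersects every }\beta\text{-set}.
\end{aligned}\tag{1}
$$

**Shapley values.** Fix $i\in\mathcal F$. A *split* is an ordered pair $(S,T)$ of disjoint, possibly empty, sets with union $\mathcal F\setminus\{i\}$. The Shapley value (Shapley 1953) of $i$ for $\upsilon:2^{\mathcal F}\to\mathbb R$ is

$$
\mathsf{Sc}(i;\upsilon):=\sum_{(S,T)}\frac{|S|!\,|T|!}{m!}\,\bigl(\upsilon(S\cup\{i\})-\upsilon(S)\bigr),\tag{2}
$$

where the sum ranges over all splits. This is the definition in LHM, with $|T|$ written for $m-|S|-1$. Put $\mathsf{Sc}_B(i):=\mathsf{Sc}(i;\upsilon_b)$ and $\mathsf{Sc}_D(i):=\mathsf{Sc}(i;\upsilon_d)$.

**Explanations.** Consider a model on a finite feature space with features $\mathcal F$, and a point $\mathbf v$. Let $\sigma(\mathbf x)$ state that the output at $\mathbf x$ is similar to the output at $\mathbf v$.

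A set $X$ is a *weak abductive explanation* (WAXp) if $\sigma$ holds at every point that agrees with $\mathbf v$ on $X$. It is a *weak contrastive explanation* (WCXp) if $\sigma$ fails at some point that agrees with $\mathbf v$ outside $X$. The subset-minimal ones are called AXps and CXps. The Shapley values of the indicator functions of WAXps and WCXps are written $\mathsf{Sc}_A$ and $\mathsf{Sc}_C$.

## The Duality Hypothesis

LHM describe duality informally, by requiring each set of one family to hit all the sets of the other. Read literally, this gives only the left-to-right implications in (1), and these do not suffice.

**Case study – one-way hitting.** Let $\mathcal F=\{1,2\}$. Let $\{1,2\}$ be the only $\beta$-set, and let $\{1\}$ and $\{1,2\}$ be the $\delta$-sets. Both predicates are increasing, and every $\beta$-set intersects every $\delta$-set. Yet (2) gives $\mathsf{Sc}_B=(\tfrac12,\tfrac12)$ and $\mathsf{Sc}_D=(1,0)$.

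**Analysis.** In the example, $\{1\}$ hits every $\delta$-set without being a $\beta$-set. The argument in LHM excludes this case. It uses two properties of the predicates: they are increasing, and a set satisfies one exactly when its complement fails the other. Definition (1) is equivalent to these properties, so adopting it loses no generality.

**Proposition 1.** *Two predicates are dual iff both are increasing and $\upsilon_b(X)+\upsilon_d(\mathcal F\setminus X)=1$ for all $X\subseteq\mathcal F$.*

## A Symmetric Formula for Shapley Values

Let $\mathrm P_\beta$ and $\mathrm P_\delta$ be dual, and let $i\in\mathcal F$. The next two paragraphs are the whole proof.

**Substitution.** For a split $(S,T)$, the set $S\cup\{i\}$ intersects every $\delta$-set iff its complement $T$ contains no $\delta$-set. Supersets of hitting sets are hitting sets, so this happens iff $T$ is not a $\delta$-set. Hence $\upsilon_b(S\cup\{i\})=1-\upsilon_d(T)$, that is,

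$$
\upsilon_b(S\cup\{i\})+\upsilon_d(T)=1,\tag{3}
$$

and definition (2) reads

$$
\mathsf{Sc}_B(i)=\sum_{(S,T)}\frac{|S|!\,|T|!}{m!}\,\bigl(1-\upsilon_b(S)-\upsilon_d(T)\bigr).\tag{4}
$$

**Symmetry.** Exchanging the two predicates preserves hypothesis (1). It turns the left side of (4) into $\mathsf{Sc}_D(i)$, while on the right side it only swaps the names $S$ and $T$. ∎

This establishes the theorem of LHM.

**Theorem 1.** *If $\mathrm P_\beta$ and $\mathrm P_\delta$ are dual, then $\mathsf{Sc}_B(i)=\mathsf{Sc}_D(i)$ for every $i\in\mathcal F$.*

**Discussion.** The shortest classical route from (1) to the theorem has three steps:

1. Derive the complement relation (3).
2. Apply it to both terms of a marginal contribution and subtract, which gives $\upsilon_b(S\cup\{i\})-\upsilon_b(S)=\upsilon_d(T\cup\{i\})-\upsilon_d(T)$.
3. Match the terms of the two Shapley sums by a weight-preserving bijection, either complementation or reversal of orderings.

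LHM follow this route. They also use the fact that marginal contributions lie in $\{0,1\}$, and they restrict both sums to the nonzero terms.

The proof above keeps step 1 and omits step 2. Substituting in only one term leaves an expression that is already symmetric, so no marginal contribution of the second game is computed. What remains of step 3 is the visible symmetry of $|S|!\,|T|!$. Proposition 3 below shows that the theorem fails for weights without this symmetry.

The saving does not depend on the games being $\{0,1\}$-valued. For any real-valued $\upsilon$ with $\upsilon(\emptyset)=0$, let $\upsilon^*(X):=\upsilon(\mathcal F)-\upsilon(\mathcal F\setminus X)$. The bracket in (2) equals $\upsilon(\mathcal F)-\upsilon(S)-\upsilon^*(T)$. Since $\upsilon^{**}=\upsilon$ and $\upsilon^*(\mathcal F)=\upsilon(\mathcal F)$, the same symmetry gives the classical equality $\mathsf{Sc}(i;\upsilon)=\mathsf{Sc}(i;\upsilon^*)$.

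## Consequences of the Formula

**Corrected SHAP scores.** For explanations, formula (4) has a direct reading. The score of $i$ is the total weight of the splits in which $S$ is not a WAXp and $T$ is not a WCXp. This reading also recovers the sign and relevancy properties proved by LHM (their Propositions 3 and 7).

**Proposition 2.** *For every feature $i$, $\mathsf{Sc}_A(i)=\mathsf{Sc}_C(i)\ge0$. This value is positive iff $i$ belongs to some AXp, and also iff $i$ belongs to some CXp.*

**Other weights.** Fix $i$, assign a real weight $w(S,T)$ to each split, and let

$$
W(\upsilon):=\sum_{(S,T)}w(S,T)\,\bigl(\upsilon(S\cup\{i\})-\upsilon(S)\bigr).
$$

The next result identifies the weights for which Theorem 1 survives. They include the Banzhaf weights $w\equiv2^{1-m}$. The result serves to delimit the proof, and no novelty is claimed for it.

**Proposition 3.** *$W(\upsilon_b)=W(\upsilon_d)$ holds for all dual pairs iff $w(S,T)=w(T,S)$ for all splits.*

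## Conclusions

Dual predicates have equal Shapley values because one expression, symmetric in the two predicates, computes both. That expression is a single substitution away from the definition. The proof uses only the two-way form of hitting set duality and the symmetry of the weights, and the theorem becomes false if either is dropped.

## Appendix

### Proofs

**Proposition 1.** *Two predicates are dual iff both are increasing and $\upsilon_b(X)+\upsilon_d(\mathcal F\setminus X)=1$ for all $X\subseteq\mathcal F$.*

*Proof.* Dual predicates are increasing, because supersets of hitting sets are hitting sets. So assume that both predicates are increasing.

A set $X$ intersects every $\delta$-set iff $\mathcal F\setminus X$ contains no $\delta$-set, that is, iff $\upsilon_d(\mathcal F\setminus X)=0$. The first line of (1) is therefore equivalent to the stated identity. Likewise, the second line is equivalent to $\upsilon_d(X)+\upsilon_b(\mathcal F\setminus X)=1$ for all $X$. This is the same identity with $X$ replaced by its complement. ∎

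**Proposition 2.** *For every feature $i$, $\mathsf{Sc}_A(i)=\mathsf{Sc}_C(i)\ge0$. This value is positive iff $i$ belongs to some AXp, and also iff $i$ belongs to some CXp.*

*Proof.* By their definitions, the WAXp and WCXp predicates are increasing, and $X$ is a WAXp iff $\mathcal F\setminus X$ is not a WCXp. They are dual by Proposition 1, so Theorem 1 gives the equality.

Each bracket in (4) is $0$ or $1$, since a WAXp and a WCXp cannot be disjoint. Hence the score is nonnegative. By (3), it is positive iff there is a split for which $S\cup\{i\}$ is a WAXp and $S$ is not.

Given such a split, choose an AXp inside $S\cup\{i\}$. It contains $i$, for otherwise $S$ would be a WAXp. Conversely, if $i$ belongs to an AXp $X$, then $S=X\setminus\{i\}$ gives such a split. Exchanging the two predicates proves the claim for CXps. ∎

**Proposition 3.** *$W(\upsilon_b)=W(\upsilon_d)$ holds for all dual pairs iff $w(S,T)=w(T,S)$ for all splits.*

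*Proof.* If $w$ is symmetric, the proof of Theorem 1 applies with $w$ in place of the Shapley weights.

Conversely, fix a split $(S_0,T_0)$. Let the $\beta$-sets be the proper supersets of $S_0$, and put $\upsilon_d(X):=1-\upsilon_b(\mathcal F\setminus X)$. Both predicates are increasing, so they are dual by Proposition 1. Write $[\cdot]$ for the indicator of a condition. For every split $(S,T)$,

$$
\begin{aligned}
\upsilon_b(S\cup\{i\})-\upsilon_b(S)&=[S\supseteq S_0]-[S\supsetneq S_0]=[S=S_0],\\
\upsilon_d(S\cup\{i\})-\upsilon_d(S)&=\upsilon_b(T\cup\{i\})-\upsilon_b(T)=[T=S_0].
\end{aligned}
$$

Thus $W(\upsilon_b)=w(S_0,T_0)$ and $W(\upsilon_d)=w(T_0,S_0)$, and these two weights must be equal. ∎
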